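# The Calibration Window of Gradient Descent for Overparameterized Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In well-specified logistic regression with infinitely many Gaussian features, gradient descent (GD) is known to be calibrated at an oracle stopping time and miscalibrated after infinitely many steps. We ask whether it can be calibrated in between, once it has started to fit the label noise. In least squares, suitable covariances make such overfitting benign. We show that no covariance does so for the logistic loss: a stopping rule whose training risk converges is calibrated if and only if the limit is the Bayes risk. Equivalently, the stopping time diverges while the effective dimension stays $o(n)$. By the time GD pushes the training risk a small amount $\Delta$ below the Bayes risk, it has incurred a calibration error of order at least $\Delta^4$. The exponent is sharp. On the covariances that are benign for least squares, GD learns the right direction but inflates its scale by a factor $1+\Theta(\Delta^2)$. We also prove the corresponding characterization for $\ell_2$-regularization.

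## 1. Introduction

Fitting label noise need not hurt. In linear regression, GD converges to the minimum-norm interpolator, which is consistent when the covariance has a long, flat spectral tail (Bartlett et al., 2020). Similar conditions make the maximum-margin classifier consistent for the zero-one error (Zhou et al., 2022; Shamir, 2023). In both cases, many weak features absorb the noise without affecting new predictions.

Less is known when the goal is to predict probabilities. Wu, Bartlett, Telgarsky and Yu (2025) proved that logistic GD is calibrated when it is stopped as its training risk crosses that of a truncation of the true parameter. They also proved that it is miscalibrated as $t\to\infty$ with the sample fixed. The second result follows from the divergence of the norm, so it says nothing about any finite time. Since the norm eventually grows only logarithmically (Soudry et al., 2018; Ji and Telgarsky, 2018), there is a long stretch in which GD fits noise at a moderate scale. This leads to the question:

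*How far below the Bayes risk can GD drive its training risk and still be calibrated?*

**Contributions.** Asymptotically, it cannot go below at all, for any covariance and any nonzero true parameter.

1. **A characterization.** The Bayes risk is the only level of training risk at which GD can be stopped and be calibrated. In particular, no calibrated stopping rule interpolates. The iterations at this level form a window that we determine exactly from the spectrum.

2. **A quartic law.** Undershooting the Bayes risk by $\Delta$ costs a calibration error of order at least $\Delta^4$. For flat spectral tails we find the limiting GD path, which attains this order. On that path the variance vanishes, and the whole error is overconfidence.

3. **Explicit regularization.** The same window and the same quartic bound hold for $\ell_2$-regularized logistic regression.

**Notation.** The problem is fixed and $n\to\infty$. Limits of random quantities are in probability, and "whp" means with probability tending to one. Let $\sigma(z)=1/(1+e^{-z})$ and $\ell(z)=\ln(1+e^{-z})$. Scalar functions act on vectors entrywise. On $\mathbb R^n$ we use $\langle f,g\rangle_n=\frac1n\sum_if_ig_i$ and its norm $\|\cdot\|_n$. Constants $c,C>0$ depend only on the signal strength $b$ defined below and may change between lines.

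## 2. Preliminaries

**Data model.** We use the model of Wu et al. (2025), written in the eigenbasis of the covariance.

**Assumption 1.** Let $\Sigma=\operatorname{diag}(\lambda_1,\lambda_2,\dots)$ with $\lambda_1\ge\lambda_2\ge\dots>0$ and $\operatorname{tr}\Sigma<\infty$. Let $w^*$ satisfy $0<b:=\|w^*\|_\Sigma<\infty$, where $\|w\|_\Sigma^2=\sum_j\lambda_jw_j^2$. The data $(x_i,y_i)_{i=1}^n$ are independent copies of
$$x\sim\mathcal N(0,\Sigma),\qquad \Pr(y\mid x)=\sigma(yx^\top w^*),\quad y\in\{\pm1\}.$$

Infinite rank makes the problem overparameterized at every sample size. We allow $\|w^*\|=\infty$. Define
$$L(w)=\mathbb E\,\ell(yx^\top w),\qquad \hat L(w)=\frac1n\sum_i\ell(y_ix_i^\top w),\qquad \operatorname{Cal}(w)=\mathbb E\,|\sigma(x^\top w)-\sigma(x^\top w^*)|^2 .$$
The Bayes risk is $L^*=L(w^*)$. The *training deficit* and the *estimation error* are
$$\Delta(w)=L^*-\hat L(w),\qquad \operatorname{err}(w)=\|w-w^*\|_\Sigma .$$
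Following Wu et al. (2025), we call an estimator *calibrated* if $\operatorname{Cal}\to0$. By the next proposition, proved in Appendix A, this is the same as consistency in logistic risk.

**Proposition 2.1 (Equivalent errors).** *For every $w$,*
$$c\min\{1,\operatorname{err}(w)^2\}\le \operatorname{Cal}(w)\le \tfrac12\big(L(w)-L^*\big)\le\tfrac1{16}\operatorname{err}(w)^2 .$$

**Gradient descent.** Fix $0<\eta\le1/\operatorname{tr}\Sigma$ and let
$$w_0=0,\qquad w_{t+1}=w_t-\eta\nabla\hat L(w_t).$$
A *stopping rule* is any sequence of random nonnegative integers $t_n$. It may depend on the whole path, on validation data, or on $w^*$.

**Spectral quantities.** The effective dimension and the effective rank are
$$\operatorname{df}(\tau)=\sum_j\min\{1,\tau\lambda_j\},\qquad r_k=\frac{\sum_{j>k}\lambda_j}{\lambda_{k+1}} .$$

**Additional notation.** Let $z(w)=(y_ix_i^\top w)_{i\le n}$ be the training margins. Write $m=z(w^*)$, $z_t=z(w_t)$ and $q_t=\sigma(-z_t)$. Then
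$$w_t=\sum_i\alpha_{t,i}\,y_ix_i,\qquad \alpha_t=\frac\eta n\sum_{s<t}q_s .$$
Let $M$ be a copy of $m_1$, and let $U\sim\mathcal N(0,b^2)$. The model gives
$$\mathbb Ef(M)=2\,\mathbb E[\sigma(U)f(U)].\tag{1}$$

## 3. Calibrated Stopping Rules

### 3.1 A Characterization

A set $\mathcal S\subset\mathbb N$ has *logarithmic density one* if $\sum_{n\in\mathcal S,\,n\le x}1/n\sim\ln x$. Our main theorem and its corollary are proved in Appendix D.

**Theorem 3.1 (The calibration window).** *Under Assumption 1, consider the following properties of a stopping rule:*

- **(A)** $\operatorname{Cal}(w_{t_n})\to0$;
- **(B)** $\hat L(w_{t_n})\to L^*$;
- **(C)** $t_n\to\infty$ *and* $\operatorname{df}(\eta t_n)/n\to0$.

*Properties (B) and (C) are equivalent and imply (A). Conversely, (A) implies (B) and (C) along a set of sample sizes of logarithmic density one. All three are equivalent under any one of these conditions:*

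1. *$\hat L(w_{t_n})$ converges to a constant;*
2. *$\inf_k\lambda_{2k}/\lambda_k>0$;*
3. *$\sup_{k\ge1}r_k/k<\infty$.*

The first condition places no restriction on the spectrum, and neither does the following consequence.

**Corollary 3.2 (No benign overfitting).** *Suppose that Assumption 1 holds.*

1. *Let $L_n>0$ be possibly random levels converging to a constant $L_\infty$. Stopping at the first $t$ with $\hat L(w_t)\le L_n$ is calibrated if and only if $L_\infty=L^*$.*
2. *A stopping rule that whp classifies every training point correctly is not calibrated.*

**The oracle rule.** The rule of Wu et al. (2025) is of the type in part 1, with levels tending to $L^*$. The corollary shows that this limit is forced. It also shows that their truncation is unnecessary for calibration, since $L_n=\hat L(w^*)$ works even when $\|w^*\|=\infty$. Moreover, $\operatorname{df}(\tau)=o(\tau)$, so $t_n=n$ lies in the window of every problem.

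**Examples.** Each spectrum below satisfies condition 2 or 3.

| $\lambda_j$ | order of $\operatorname{df}(\tau)$ | calibrated if and only if $t_n\to\infty$ and |
|---|---|---|
| $e^{-j}$ | $\ln\tau$ | $\ln t_n=o(n)$ |
| $j^{-a}$, $a>1$ | $\tau^{1/a}$ | $t_n=o(n^a)$ |
| $j^{-1}\ln^{-a}(j+1)$, $a>1$ | $\tau/\ln^{a-1}\tau$ | $t_n=o(n\ln^{a-1}n)$ |

The last row is the benign spectrum of Bartlett et al. (2020), on which least-squares GD never needs to stop. For logistic GD it has the earliest deadline of the three.

### 3.2 The Training Deficit

The next theorem shows that, after a burn-in, a small deficit has the order of $\operatorname{df}/n$. Its proof is in Appendix B.

**Theorem 3.3 (Deficit and effective dimension).** *Under Assumption 1, there is $d_0\in(0,1]$, depending only on $b$, such that the following holds. For every fixed $d\in(0,d_0]$ there is $t_0$, independent of $n$, such that whp:*

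- *(a) every $t\ge t_0$ with $\operatorname{df}(\eta t)\le dn$ satisfies $\operatorname{err}(w_t)^2\le Cd$ and $|\Delta(w_t)|\le Cd$;*
- *(b) every $t$ with $\operatorname{df}(\eta t)\ge dn$ satisfies $\Delta(w_t)\ge cd$.*

Part (a) uses standard localization. The main difficulty in Theorem 3.1 is to show that a positive deficit is harmful.

## 4. Lower Bounds for Late-Stopped GD

### 4.1 A Quartic Bound for Every Spectrum

We begin with a property of all predictors in the span of the data. The results of this section are proved in Appendix C.

**Lemma 4.1 (Margins of accurate predictors).** *Suppose that Assumption 1 holds. Let $p=C_1n$ for a large universal integer $C_1$, and put*
$$\rho=\sum_{j>p}\lambda_j,\qquad \epsilon_n^2=\sum_{j>n}\lambda_j(w_j^*)^2\to0 .$$
*Whp, for every $\alpha\in\mathbb R^n$, the vector $w=\sum_i\alpha_iy_ix_i$ satisfies*
$$\|z(w)-m-\rho\alpha\|_n+n\lambda_p\|\alpha\|_n\le C\big(\operatorname{err}(w)+\epsilon_n\big).$$

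So an accurate predictor can fit noise only by giving each sample its own offset $\rho\alpha_i$. While GD remains accurate, each margin must therefore follow the scalar equation $\dot z=\sigma(-z)$ in rescaled time. GD also keeps its residuals $\sigma(-z)$ nearly orthogonal to the signal $m$. These two requirements agree to first order in time. At second order they conflict, by the amount
$$\kappa:=\mathbb E\big[U\tanh(U/2)\,\sigma'(U)^2\big]>0 .$$

**Theorem 4.2 (A quartic lower bound).** *Suppose that Assumption 1 holds, and decrease $d_0$ if necessary. Fix $d\in(0,d_0]$, and let $t$ be the first time with $\operatorname{df}(\eta t)\ge dn$. Whp, $cd\le\Delta(w_t)\le Cd$ and*
$$\max_{t/2\le s\le t}\operatorname{Cal}(w_s)\ge c\,d^4 .$$

### 4.2 The Limiting Path for Flat Tails

A sequence of sample sizes $n\to\infty$ is *flat* if there are $k=k_n$ with $k/n\to0$ and $r_k/n\to\infty$. For the last spectrum in the table, the full sequence is flat, with $k=\lfloor n/\sqrt{\ln n}\rfloor$.

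Define a scale $\beta(T)$ and offsets $\bar a_T:\mathbb R\to[0,T]$ by
$$\partial_T\bar a_T(\mu)=\bar q_T(\mu):=\sigma\big(-\beta(T)\mu-\bar a_T(\mu)\big),\qquad \bar a_0=0,\qquad \mathbb E[M\bar q_T(M)]=0.\tag{2}$$
This system depends on the problem only through $b$.

**Theorem 4.3 (Overconfidence).** *System (2) has a unique solution, and $\beta$ is continuous. It satisfies $\beta(T)>1$ for all $T>0$, and*
$$\beta(T)=1+\frac{\kappa\,T^2}{2\,\mathbb E[U^2\sigma'(U)]}+o(T^2)\qquad\text{as }T\to0.$$
*Let $D_t=\operatorname{df}(\eta t)/n$. Under Assumption 1, along any flat sequence:*

- *(a) for every $\epsilon\in(0,1)$,*
$$\sup_{t:\ \epsilon\le D_t\le1/\epsilon}\|w_t-\beta(D_t)w^*\|_\Sigma\to0;$$
- *(b) whp, $\operatorname{err}(w_t)\ge1$ for every $t$ with $D_t\ge C$.*

**Sharpness.** For small fixed $D_t=d$, part (a) gives a calibration error of order $d^4$. So the exponent in Theorem 4.2 cannot be improved. The iterates in (a) have the correct direction, and hence attain the Bayes zero-one error. Their overfitting is benign for classification and harmful for calibration.

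**Future directions.** We do not remove the zero-density exceptional set from Theorem 3.1 in full generality. It can arise only for spectra with infinitely many abrupt drops, each followed by a long plateau. There Theorem 4.2 still shows that calibration is lost at the deadline, but we have not excluded its recovery at a later time. Our results also concern a fixed Gaussian problem. Versions for other designs, or for problems that vary with $n$, remain open.

## 5. The Window for $\ell_2$-Regularization

For $\tau>0$, let
$$\hat w_\tau=\arg\min_w\ \hat L(w)+\frac{\|w\|^2}{2\tau}.$$
This estimator has no history to control, so no exceptional set is needed. The next theorem is proved in Appendix E.

**Theorem 5.1 (The regularization window).** *Suppose that Assumption 1 holds. For every fixed $d\in(0,d_0]$, whp*
$$\operatorname{Cal}(\hat w_\tau)\ge c\,d^4\qquad\text{for all }\tau\text{ with }\operatorname{df}(\tau)\ge dn .$$
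*For any random sequence $\tau_n$, the following are equivalent:*

- $\operatorname{Cal}(\hat w_{\tau_n})\to0$;
- $\hat L(\hat w_{\tau_n})\to L^*$;
- $\tau_n\to\infty$ *and* $\operatorname{df}(\tau_n)/n\to0$.

Wu et al. (2025) compared the two paths in norm and angle under the pairing $\tau=\eta t$. Theorems 3.1 and 5.1 show that the same pairing matches their calibration windows.

## 6. Related Works

**Early stopping.** The closest work is Wu et al. (2025), from which we take the model and inequalities (3) and (4) below. Wei et al. (2019) and Paik et al. (2025) give upper bounds for early stopping with general losses. Buna et al. (2026) obtain minimax zero-one rates for Gaussian mixtures, together with lower bounds for interpolators. These works identify good stopping times. We determine which stopping times are calibrated, which requires lower bounds before interpolation occurs. Stopping at the noise level is the classical discrepancy principle (Morozov, 1966; Blanchard et al., 2018), and Corollary 3.2 shows that it is necessary here.

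**Benign overfitting.** The split of the spectrum into a head and a nearly isometric tail comes from Bartlett et al. (2020). The view of the tail as a slack variable for each sample appears in Shamir (2023) and in the Moreau envelope theory of Zhou et al. (2022). Shamir also shows that this slack can bias estimation in misspecified regression. Lemma 4.1 derives the same structure from accuracy alone, without assuming a flat tail.

**Overconfidence.** When dimension and sample size are proportional, the logistic maximum likelihood estimator is inflated (Sur and Candès, 2019) and overconfident (Bai et al., 2021). Clarté et al. (2022) and Berta et al. (2025) study regularized estimators in that regime, where the estimation variance does not vanish. The inflation in Theorem 4.3 persists with vanishing variance. Carrell et al. (2022) relate calibration to the generalization gap empirically.

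## 7. Conclusion

For well-specified Gaussian logistic regression, the Bayes risk is the only limiting training risk compatible with calibration. This holds for both early stopping and $\ell_2$-regularization. A flat spectral tail removes the variance caused by fitting noise, but it leaves a second-order inflation of the signal.

## Appendix A. Basic Results

Throughout the appendices, $o(1)$ terms tend to zero in probability, uniformly over the iterates under discussion.

### A.1 Proof of Proposition 2.1

The excess risk is an expected Bernoulli KL divergence. So the second and third inequalities follow from Pinsker's inequality and $\ell''\le1/4$.

For the first, with probability at least $1/2$ we have both $|x^\top w^*|\le2b$ and $|x^\top(w-w^*)|\ge\operatorname{err}(w)/2$. On this event the two predicted probabilities differ by at least $\sigma'(2b+1)\min\{1,\operatorname{err}(w)/2\}$. ∎

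### A.2 Optimization

Whp $\hat L$ is $(1/\eta)$-smooth, since $\frac1{4n}\sum_i\|x_i\|^2\to\frac14\operatorname{tr}\Sigma$. On this event, for all $t\ge1$ and $u\in\ell_2$,
$$\|w_t-u\|^2+2\eta\big(\hat L(w_t)-\hat L(u)\big)\le\|w_{t-1}-u\|^2,\tag{3}$$
$$\|w_t-u\|^2+2\eta t\big(\hat L(w_t)-\hat L(u)\big)\le\|u\|^2,\tag{4}$$
$$\|\nabla\hat L(w_t)\|^2\le2/(\eta t).\tag{5}$$
Inequality (4) is Lemma 3.3 of Wu et al. (2025), and (3) is the one-step bound in its proof. For (5), the GD map is nonexpansive, so the gradient norms do not increase. The descent lemma gives $\frac\eta2\sum_{s<t}\|\nabla\hat L(w_s)\|^2\le\ln2$.

**Lemma A.1.** *For each fixed $t$, both $L(w_t)$ and $\hat L(w_t)$ converge to a constant larger than $L^*$.*

*Proof.* By the law of large numbers and induction, $w_t$ converges in $\ell_2$ to the $t$-th GD iterate on $L$. Both risks converge to the population risk of that iterate. Since $L$ is convex and $(\lambda_1/4)$-smooth, a step from $w$ lowers it by at most
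$$\eta\|\nabla L(w)\|^2\le\tfrac{\eta\lambda_1}2\big(L(w)-L^*\big)\le\tfrac12\big(L(w)-L^*\big).$$
So the limit is at least $L^*+2^{-t}(\ln2-L^*)>L^*$. ∎

### A.3 Gaussian Matrices

Let $Z_{ij}=y_ix_{ij}/\sqrt{\lambda_j}$, so that $z(w)=Z\Sigma^{1/2}w$. Up to row signs, $Z$ is a standard Gaussian matrix. The signs do not affect the following two standard facts (see Vershynin, 2018).

First, a given $n'\times k$ submatrix has norm at most $\sqrt{n'}+\sqrt k+s$ with probability at least $1-e^{-s^2/2}$.

Second, let $\theta_j\ge0$ be deterministic and summable. Bernstein's inequality and a net of the sphere give, with probability at least $1-2e^{-n}$,
$$\Big\|Z\operatorname{diag}(\theta)Z^\top-\sum_j\theta_j\,I\Big\|\le C_0\Big(\sqrt{n\textstyle\sum_j\theta_j^2}+n\max_j\theta_j\Big),\tag{6}$$
where $C_0$ is universal.

## Appendix B. Proof of Theorem 3.3

Define $\tau_d$ by $\operatorname{df}(\tau_d)=dn$, and note that $\tau_d\to\infty$. The only property of GD used in this proof is (4).

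**Part (a).** Choose a finitely supported $u$ with $\operatorname{err}(u)^2\le d$, and $t_0\ge1$ with $\|u\|^2\le d\eta t_0$. Put $W=\Sigma+I/\tau_d$ and $\Theta=\Sigma W^{-1}$. Then $\Theta\preceq I$ and $\operatorname{tr}\Theta\le dn$.

Let $r=B\sqrt d$ for a large constant $B$, and take $d_0\le B^{-2}$. Define
$$S=\sup_{\|\delta\|_W\le r}\big\{(L-\hat L)(u+\delta)-(L-\hat L)(u)\big\}.$$
Symmetrization and contraction give $\mathbb ES\le2r\sqrt{\operatorname{tr}\Theta/n}\le2r\sqrt d$.

If $\hat\delta$ is a maximizer, resampling the $i$-th point lowers $S$ by at most $(|x_i^\top\hat\delta|+|x_i'^\top\hat\delta|)/n$. The Efron–Stein inequality therefore gives
$$\operatorname{Var}S\le\frac{2r^2}{n^2}\big(\mathbb E\|Z\Theta Z^\top\|+n\big)\le\frac{2}{n^2}\big(2n+\sqrt{2n^3}\big)\to0 .$$
Here we bounded $Z\Theta Z^\top-(\operatorname{tr}\Theta)I$ in Frobenius norm. Thus $S\le3r\sqrt d$ whp.

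For $\|\delta\|_W\le r$ we have $\operatorname{err}(u+\delta)\le2$. Proposition 2.1 then yields
$$\hat L(u+\delta)-\hat L(u)\ge c\|\delta\|_\Sigma^2-Cd-3r\sqrt d.\tag{7}$$
Consider the convex function
$$F(\delta)=\hat L(u+\delta)-\hat L(u)+\frac{\|\delta\|^2}{2\tau_d},\qquad F(0)=0.$$
On the sphere $\|\delta\|_W=r$, it is at least $(cB^2-C-3B)d$, which exceeds $d$ for large $B$. For $t_0\le t\le\tau_d/\eta$, (4) gives $F(w_t-u)\le d/2$. By convexity $\|w_t-u\|_W<r$, so $\operatorname{err}(w_t)^2\le Cd$.

Using (7) again, $-Cd\le\hat L(w_t)-\hat L(u)\le d/2$. Finally, $\hat L(u)\to L(u)\in[L^*,L^*+d/8]$.

**Part (b).** Fix a finitely supported $u$ with $\operatorname{err}(u)\le1$, and put $q=\sigma(-z(u))$. Whp $\|q\|_n^2\ge c$. Let
$$\Psi=\operatorname{diag}\big(\min\{1,\tau_d\lambda_j\}\big),\qquad Q=\|\Psi^{1/2}Z^\top q/n\|^2 .$$
Condition on the labels, $m$ and $z(u)$. This fixes the rows of $Z$ in at most two directions and leaves them standard Gaussian in the others. So $Q$ is the squared norm of a Gaussian vector whose covariance has trace at least $\|q\|_n^2(d-2/n)$ and norm at most $1/n$. Its conditional variance is at most $4/n$ times its conditional mean. Hence $Q\ge cd$ whp.

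Take $\delta=\theta\,\Sigma^{-1/2}\Psi Z^\top q/n$ for a scalar $\theta>0$. By (6), $\|Z\Psi Z^\top\|\le Cn$ whp. Therefore
$$\langle q,z(\delta)\rangle_n=\theta Q,\qquad \|z(\delta)\|_n^2\le C\theta^2Q,\qquad \|\delta\|^2\le\tau_d\theta^2Q .$$
Apply (4) with comparator $u+\delta$ and use $\ell''\le1/4$. For all $t\ge\tau_d/\eta$,
$$\hat L(w_t)\le\hat L(u)+\frac{\|u\|^2}{\tau_d}-\theta Q+C\theta^2Q .$$
For a small constant $\theta$, the right side is at most $L^*+\operatorname{err}(u)^2/8-cd+o(1)$. The constant $c$ does not depend on $u$, so we may choose $u$ with $\operatorname{err}(u)^2\le cd$. ∎

## Appendix C. Lower Bounds for Late-Stopped GD

### C.1 Proof of Lemma 4.1

Let $v=\Sigma^{1/2}w=\Sigma Z^\top\alpha$ and $v^*=\Sigma^{1/2}w^*$. Put
$$\omega^2=\sum_j\min\{\lambda_j,\lambda_p\}^2\ge p\lambda_p^2 .$$
Apply (6) with $\theta_j=\min\{\lambda_j,\lambda_p\}^2\mathbf 1\{j>n\}$. These weights sum to at least $(1-1/C_1)\omega^2$, and the right side of (6) is at most $2C_0\omega^2/\sqrt{C_1}$. For large $C_1$, it follows that
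$$\tfrac12\omega\|\alpha\|\le\|v_{>n}\|\le\operatorname{err}(w)+\epsilon_n.\tag{8}$$
This bounds the second term in the lemma, because $n\lambda_p\|\alpha\|_n\le\omega\|\alpha\|$.

For the first term, write
$$z(w)-m-\rho\alpha=Z_{\le p}(v-v^*)_{\le p}-Z_{>p}v^*_{>p}+\big(Z_{>p}\Sigma_{>p}Z_{>p}^\top-\rho I\big)\alpha .$$
Whp the three summands have $\|\cdot\|_n$-norms at most $C\operatorname{err}(w)$, $2\epsilon_n$ and $2C_0\omega\|\alpha\|$, the last by (6). Now apply (8). ∎

Since $\ell$ is 1-Lipschitz and $\hat L(w^*)\to L^*$, the lemma also gives
$$\Delta(w)\le\|\rho\alpha\|_n+C\operatorname{err}(w)+o(1).\tag{9}$$
Moreover, $\operatorname{df}(\eta t)<p$ implies $\eta t\lambda_p<1$. In that case
$$0\le\rho\alpha_{t,i}\le\rho\eta t/n\le\operatorname{df}(\eta t)/n.\tag{10}$$

### C.2 Proof of Theorem 4.2

Each step raises $\operatorname{df}$ by at most $\eta\operatorname{tr}\Sigma\le1$. So $t\to\infty$ and $\operatorname{df}(\eta t)\le2dn$ for large $n$. Theorem 3.3, applied with $d$ and $2d$, gives the bounds on $\Delta(w_t)$.

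Put $h=\rho\eta/n\le1/n$, $T=ht$ and $a_s=\rho\alpha_s$. By (10), $T\le2d$. Let
$$\epsilon=\epsilon_n+\max_{t/2\le s\le t}\operatorname{err}(w_s),$$
and suppose that $\epsilon\le c_1d^2$ for a small constant $c_1$. Then (9) and $\Delta(w_t)\ge cd$ give $T\ge cd$.

Let $s_0=\lceil t/2\rceil$, and let $\zeta(r)\in\mathbb R^n$ solve $\zeta'=\sigma(-\zeta)$ with $\zeta(0)=m+a_{s_0}$. We have $a_{s+1}=a_s+h\sigma(-z_s)$. For $s_0\le s\le t$, Lemma 4.1 gives $\|z_s-m-a_s\|_n\le C\epsilon$. The discrete Grönwall inequality then yields
$$\|z_s-\zeta((s-s_0)h)\|_n\le C(\epsilon+h).$$

For any fixed finitely supported $u$, (5) gives
$$|\langle m,q_s\rangle_n|\le\|u\|\,\|\nabla\hat L(w_s)\|+\|m-z(u)\|_n=\operatorname{err}(u)+o(1).$$
Since $\operatorname{err}(u)$ can be arbitrarily small, the left side is $o(1)$. Hence the Lipschitz function $g(r)=\langle m,\sigma(-\zeta(r))\rangle_n$ satisfies
$$|g(r)|\le C\epsilon+o(1)\qquad\text{for }0\le r\le T/3.\tag{11}$$

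Differentiating twice gives $g''=\langle m,\psi(\zeta)\rangle_n$, where
$$\psi(z)=q^3(1-q)(2-3q),\qquad q=\sigma(-z).$$
Apply (1) and symmetrize under $U\mapsto-U$. With $q=\sigma(-U)$,
$$\mathbb E[M\psi(M)]=\mathbb E\Big[U\sigma'(U)^2\big\{q(2-3q)-(1-q)(3q-1)\big\}\Big]=\mathbb E\big[U\sigma'(U)^2(1-2q)\big]=\kappa.\tag{12}$$
The function $\psi$ is Lipschitz, and $|\zeta_i(r)-m_i|\le2T\le4d$. So for small $d_0$, whp $g''\ge\kappa/2$ on $[0,T/3]$. Consequently
$$g(0)-2g(T/6)+g(T/3)\ge\kappa T^2/72\ge cd^2 .$$
This contradicts (11) when $c_1$ is small. Thus $\epsilon>c_1d^2$ whp, and Proposition 2.1 finishes the proof. ∎

### C.3 Proof of Theorem 4.3

**Step 1: existence and uniqueness.** Fix a horizon $T_1$. In Steps 1, 2 and 4, constants may depend on it. For a function $0\le a\le T_1$, let
$$H(\beta,a)=\mathbb E\big[M\sigma(-\beta M-a(M))\big].$$
As $\beta$ runs over $\mathbb R$, this decreases strictly from $\mathbb EM_+$ to $-\mathbb EM_-$, and both limits are uniform in $a$. So it has a unique root, bounded uniformly in $a$. On bounded ranges of $\beta$ we have $c\le-\partial_\beta H\le C$. The root is therefore Lipschitz in $a$ for the norm of $L^2(M)$.

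Picard iteration on paths with $0\le a_T\le T$ now gives a unique solution of (2). The function $\beta$ is Lipschitz, and
$$|\bar q_T(\mu)-\bar q_{T'}(\mu)|\le C(1+|\mu|)|T-T'|.\tag{13}$$

**Step 2: inflation.** Let $a_T^\circ(\mu)$ solve $\partial_Ta^\circ=\sigma(-\mu-a^\circ)$ with $a^\circ_0=0$. Put $\Gamma(T)=H(1,a_T^\circ)$ and $X=\sigma(\mu)(e^{a^\circ}-1)$. Direct calculation gives
$$\sigma(-\mu-a^\circ)=\frac{\sigma(-\mu)}{1+X},\qquad \partial_TX=\frac{\sigma'(\mu)+\sigma(-\mu)X}{1+X}.$$
Since $\sigma'$ is even, comparison of scalar differential equations gives $X_T(\mu)<X_T(-\mu)$ for $\mu,T>0$. By (1),
$$\Gamma(T)=2\,\mathbb E\,\frac{U\sigma'(U)}{1+X_T(U)}>0\qquad(T>0).$$
Also $\Gamma(0)=0$, $\Gamma'(0)=-2\mathbb E[U\sigma'(U)^2]=0$, and $\Gamma''(0)=\kappa$ by (12).

The difference $\bar a-a^\circ$ satisfies
$$\partial_T(\bar a-a^\circ)=-\chi\cdot\big((\beta-1)\mu+\bar a-a^\circ\big),$$
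where $\chi\in[0,1/4]$ is a divided difference of $\sigma$. Solve this linear equation and substitute into $H(\beta(T),\bar a_T)=0$, using the mean value theorem in each argument. The result is
$$J_T\,(\beta(T)-1)=\Gamma(T)+\int_0^TV(T,s)\,(\beta(s)-1)\,ds .$$
Here $0\le V\le b^2/16$ and $c\le J_T\le C$, with $J_T\to\mathbb E[U^2\sigma'(U)]$ as $T\to0$.

Grönwall's inequality applied to $(1-\beta)_+$ gives $\beta\ge1$. Hence $\beta(T)-1\ge\Gamma(T)/J_T>0$. Applied to $\beta-1$, it gives $\beta-1=O(T^2)$. The integral is then $O(T^3)$, which proves the expansion.

**Step 3: consequences of flatness.** For the rest of this proof, redefine
$$\rho=\sum_{j>k}\lambda_j,\qquad N=n/\rho,\qquad h=\eta/N\le1/n,\qquad a_t=\rho\alpha_t=h\sum_{s<t}q_s .$$
By (6), $Z_{>k}\Sigma_{>k}Z_{>k}^\top=\rho(I+E)$ with $\|E\|=o(1)$. For $f\in\mathbb R^n$, define the tail vector $Rf=\rho^{-1}\sum_if_iy_i(x_i)_{>k}$. Then
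$$z(Rf)=(I+E)f,\qquad \langle Rf,Rg\rangle=N\langle f,(I+E)g\rangle_n,\qquad \|Rf\|_\Sigma=o(1)\|f\|_n.\tag{14}$$
The last relation uses $\lambda_{k+1}N=n/r_k\to0$.

The tail of $w_t$ is $Ra_t$. Writing $v_t=(\Sigma^{1/2}w_t)_{\le k}$, we have
$$z_t=Z_{\le k}v_t+(I+E)a_t .$$
Whp, for all $v\in\mathbb R^k$,
$$\|Z_{\le k}v\|_n\le2\|v\|,\qquad \langle(Z_{\le k}v)_-,\mathbf 1\rangle_n\ge c\|v\|.\tag{15}$$
For the second bound, each label has conditional probability at least $\sigma(-|x^\top w^*|)$, so the expectation is at least $c\|v\|$. By symmetrization and contraction, the expected uniform deviation over unit vectors is at most $4\sqrt{k/n}$.

Since $\langle(z_t)_-,\mathbf 1\rangle_n\le\hat L(w_t)\le\ln2$, (15) implies
$$\|v_t\|\le C(1+\|a_t\|_n).\tag{16}$$

Finally, let $u$ be the truncation of $w^*$ to its first $j_n\le k$ coordinates. Let $j_n\to\infty$ slowly enough that $\|u\|^2=o(N)$. Then $\|z(u)-m\|_n=o(1)$.

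**Step 4: proof of (a).** Suppose that $D_t\le1/\epsilon$. For large $n$ we have $\eta t\lambda_{k+1}<1$, since otherwise $D_t\ge r_k/n$. Hence $ht\le D_t\le ht+k/n$. It suffices to prove the claim with $\beta(ht)$, for $\epsilon/2\le ht\le T_1:=1/\epsilon$.

For integers $s\le T_1/h$, write $\beta_s$, $\bar a_s$, $\bar q_s$ for $\beta(hs)$, $\bar a_{hs}(m)$, $\bar q_{hs}(m)$. Define
$$\bar z_s=\beta_sm+\bar a_s,\qquad \bar w_s=\beta_su+R\bar a_s .$$
Then $\|z(\bar w_s)-\bar z_s\|_n=o(1)$. By (4) with comparator $0$, and by (14), both $\|w_s\|$ and $\|\bar w_s\|$ are $O(\sqrt N)$. By (16), $\|v_s\|=O(1)$.

The conditional mean of the $i$-th row of $Z$ given $m_i$ is $m_i\Sigma^{1/2}w^*/b^2$. By (2), $Z_{\le k}^\top\bar q_s/n$ is therefore an average of independent centered vectors, and its second moment is at most $k/n$. Using (13) and a finite time grid, we obtain
$$\sup_s\Big(\|Z_{\le k}^\top\bar q_s\|/n+|\langle\bar q_s,m\rangle_n|\Big)=o(1).$$
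Hence, for all $s,t\le T_1/h$,
$$\langle\bar q_s,z_t-\bar z_s\rangle_n=\langle\bar q_s,a_t-\bar a_s\rangle_n+o(1).\tag{17}$$

Let $P_s=\langle\bar q_s,a_{s+1}-\bar a_s\rangle_n$. Convexity and (17) give $\hat L(\bar w_s)-\hat L(w_{s+1})\le P_s+o(1)$. By (3),
$$\|w_{s+1}-\bar w_s\|^2\le\|w_s-\bar w_s\|^2+2hN\big(P_s+o(1)\big).$$
By (13) and $\|u\|=o(\sqrt N)$, the increment $\bar w_{s+1}-\bar w_s$ equals $hR\bar q_s$ up to a vector of norm $h\cdot o(\sqrt N)$. So (14) gives
$$\|w_{s+1}-\bar w_{s+1}\|^2=\|w_{s+1}-\bar w_s\|^2-2hN\big(P_s+o(1)\big).$$
The terms $P_s$ cancel. Summing over $s$, we get $\|w_t-\bar w_t\|^2=o(N)$, and so $\|a_t-\bar a_t\|_n=o(1)$.

For $ht\ge\epsilon/2$, (5) gives $\|\nabla\hat L(w_t)\|=O(N^{-1/2})$. Together with (17), this yields
$$\langle\bar q_t-q_t,\ z_t-\bar z_t\rangle_n=\langle\nabla\hat L(w_t),\ w_t-\bar w_t\rangle+o(1)=o(1).$$
The $i$-th summand on the left is at least $\sigma'(|\bar z_{t,i}|+1)\min\{1,|z_{t,i}-\bar z_{t,i}|^2\}$. Both $\|z_t\|_n$ and $\|\bar z_t\|_n$ are bounded, so $\langle|z_t-\bar z_t|,\mathbf 1\rangle_n=o(1)$.

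Up to $o(1)$ in $\|\cdot\|_n$, the vector $z_t-\bar z_t$ equals $Z_{\le k}\big(v_t-\beta_t(\Sigma^{1/2}w^*)_{\le k}\big)$. Thus (15) gives convergence of the first $k$ coordinates. The others are negligible by (14) and $\|w^*_{>k}\|_\Sigma\to0$.

**Step 5: proof of (b).** As in Ji and Telgarsky (2018), we compare GD with a growing multiple of the maximum-margin vector. Let $\tilde w$ minimize $\|w\|$ subject to $z(w)\ge\mathbf 1$. The vector $R(I+E)^{-1}\mathbf 1$ is feasible, so $\|\tilde w\|^2\le(1+o(1))N$.

The optimality conditions give $\tilde w=\rho^{-1}\sum_i\nu_iy_ix_i$, where $\nu\ge0$ is supported on $\{i:z_i(\tilde w)=1\}$. By (14), $\|\nu\|_n\le2$ whp.

Put $A_s=\ln(1+hs)$, so that $\hat L(A_s\tilde w)\le e^{-A_s}$. Apply (4) with comparator $A_s\tilde w$, and then (14) to (16). For all $s\ge1$,
$$\hat L(w_s)\le e^{-A_s}+\frac{A_s^2}{hs},\qquad \frac{\|w_s\|}{\sqrt N}+\|a_s\|_n+\|v_s\|+\|z_s\|_n\le C(1+A_s).\tag{18}$$

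Fix a small $\gamma>0$. We claim that whp, for all $s$,
$$\|(A_s\mathbf 1-z_s)_+\|_n\le C\gamma A_s+C_\gamma.\tag{19}$$
By a union bound over sets of rows, there is $\phi\in(0,\gamma^2)$ such that whp every submatrix of $Z_{\le k}$ with at most $\phi n$ rows has norm at most $\gamma\sqrt n$. Once $A_s$ exceeds a constant depending on $\gamma$, (18) and Markov's inequality show that at most $\phi n$ indices have $z_{s,i}<(1-\gamma)A_s$. On those indices, $a_s\ge0$ gives
$$A_s-z_{s,i}\le A_s+|(Z_{\le k}v_s)_i|+|(Ea_s)_i| .$$
With (18), this proves (19) for large $A_s$. For the remaining $s$, (19) follows from (18) directly.

Let $Y_s=\|w_s-A_s\tilde w\|^2/N$ and $\delta_s=A_{s+1}-A_s\in[he^{-A_{s+1}},1]$. Note that
$$\langle w_s-A_s\tilde w,\tilde w\rangle=N\langle\nu,z_s-A_s\mathbf 1\rangle_n .$$
Applying (3) with comparator $A_{s+1}\tilde w$, and then (19), gives
$$Y_{s+1}\le Y_s+2\delta_s\langle\nu,A_s\mathbf 1-z_s\rangle_n+4\delta_s\le Y_s+\delta_s(C\gamma A_s+C_\gamma).$$
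Hence $Y_t\le C\gamma A_t^2+C_\gamma A_t$. When $A_t$ is large in terms of $\gamma$, (14) therefore gives
$$\|a_t\|_n\le(1+C\sqrt\gamma)A_t .$$

Suppose that $\operatorname{err}(w_t)<1$ at such a time. Then $\|v_t\|\le b+1$, so (19) gives $\langle a_t,\mathbf 1\rangle_n\ge(1-C\gamma)A_t$. Together these bounds imply $\|a_t-A_t\mathbf 1\|_n\le C\gamma^{1/4}A_t$, and so
$$\langle a_t,m\rangle_n\ge\big(\mathbb EM-C\gamma^{1/4}\big)A_t,\qquad \mathbb EM=\mathbb E[U\tanh(U/2)]>0 .$$
On the other hand, (18) gives
$$\langle a_t,m\rangle_n=\langle w_t,u\rangle/N+\langle a_t,m-z(u)\rangle_n=o(1)A_t .$$
For a small constant $\gamma$, this is a contradiction. Since $ht\ge D_t-k/n$ always holds, part (b) follows. ∎

## Appendix D. Calibrated Stopping Rules

### D.1 Proof of Theorem 3.1

Theorem 3.3(a), with $d$ arbitrarily small, shows that (C) implies (A) and (B). This holds along any subsequence. By Lemma A.1, each of (A) and (B) forces $t_n\to\infty$. Theorem 3.3(b) then shows that (B) implies (C).

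Now assume (A). For $d\in(0,d_0]$, define
$$\mathcal B_d=\big\{n:\ \Pr\big(\operatorname{df}(\eta t_n)\ge dn\big)\ge d\big\}.$$
Property (C) holds if every $\mathcal B_d$ is finite. Suppose that some $\mathcal B_d$ is infinite. We establish two facts about it.

*Fact 1: $r_{C_1n}/n\to\infty$ along $\mathcal B_d$.* Use the notation of Lemma 4.1. That lemma and (A) give $n\lambda_p\|\alpha_{t_n}\|_n\to0$. For large $n\in\mathcal B_d$, Theorem 3.3(b) and (9) give $\rho\|\alpha_{t_n}\|_n\ge cd$ with probability at least $d/2$. Therefore $r_p/n\ge\rho/(n\lambda_p)\to\infty$.

Say that $n$ is *$\Lambda$-flat* if $r_k\ge\Lambda n$ for some $1\le k\le n/\Lambda$.

*Fact 2: for some $\Lambda\ge1$, no element of $\mathcal B_d$ is $\Lambda$-flat.* Otherwise $\mathcal B_d$ contains a flat sequence. Along it, Theorem 4.3 bounds $\operatorname{err}(w_t)$ away from zero whp, simultaneously for all $t$ with $D_t\ge d$. This contradicts (A).

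For $n\in\mathcal B_d$, every integer in $[\Lambda C_1n,\ r_{C_1n}/\Lambda]$ is $\Lambda$-flat, with $k=C_1n$. Such integers lie outside $\mathcal B_d$. By Fact 1, we can therefore cover $\mathcal B_d$ by intervals $[n_j,\Lambda C_1n_j]$ with $n_{j+1}/n_j\to\infty$. Each interval contributes $O(1)$ to $\sum1/n$, and only $o(\ln x)$ of them start below $x$. So $\mathcal B_d$ has logarithmic density zero.

The sets $\mathcal B_d$ increase as $d$ decreases. A diagonal argument, letting $d\to0$ slowly with $n$, gives a set of logarithmic density one along which (C), and hence (B), holds.

It remains to treat the three conditions.

1. The constant limit must equal $L^*$, because (B) holds along a subsequence.
2. With $k=\lfloor n/\Lambda\rfloor$, the ratio $\lambda_{k+1}/\lambda_{C_1n+1}$ is bounded. Fact 1 then gives $r_k/n\to\infty$ along an infinite $\mathcal B_d$, contradicting Fact 2.
3. This condition contradicts Fact 1, so every $\mathcal B_d$ is finite. ∎

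### D.2 Proof of Corollary 3.2

The data are almost surely separable, so (4) gives $\hat L(w_t)\to0$ as $t\to\infty$. The rule in part 1 is thus well defined whp.

If $L_\infty>L^*$, Theorem 3.3(a) bounds $t_n$ by a constant whp, and Lemma A.1 rules out calibration. If $L_\infty\le L^*$, Lemma A.1 gives $t_n\to\infty$. By convexity and (5),
$$0\le L_n-\hat L(w_{t_n})\le\eta\|\nabla\hat L(w_{t_n-1})\|^2\le\frac2{t_n-1}.$$
So $\hat L(w_{t_n})\to L_\infty$, and Theorem 3.1 applies.

For part 2, a calibrated rule satisfies (C) along a subsequence. There Lemma 4.1 and (10) give $\|z_{t_n}-m\|_n\to0$. Since $\|m_-\|_n^2\to\mathbb EM_-^2>0$, some training margin is negative whp. ∎

## Appendix E. Proof of Theorem 5.1

By strong convexity of the regularized objective, $\hat w_\tau$ satisfies (4) with $\eta t$ replaced by $\tau$. So Theorem 3.3 holds for it as well.

**A scalar inequality.** Let $\pi_T(\mu)$ be the unique solution of $\pi=T\sigma(-\mu-\pi)$. It is $\min\{1,T\}$-Lipschitz in $\mu$. We claim that
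$$G(T):=\mathbb E[M\pi_T(M)]\ge c\min\{1,T\}^3\big(1+\pi_T(0)\big)\qquad\text{for all }T>0.\tag{20}$$

For $\mu>0$, put $\pi=\pi_T(\mu)$ and $\tilde\pi=e^\mu\pi$. Strict convexity gives $e^{\tilde\pi}-1>e^\mu(e^\pi-1)$. Hence
$$\tilde\pi(1+e^{-\mu+\tilde\pi})>\pi(1+e^{\mu+\pi})=T,$$
which means that $\pi_T(-\mu)<e^\mu\pi_T(\mu)$. By (1), $G(T)>0$.

As $T\to\infty$, we have $\pi_T(0)\to\infty$ and $G(T)\ge\pi_T(0)\mathbb EM-b^2$. As $T\to0$, with $q=\sigma(-\mu)$,
$$\pi_T(\mu)=Tq-T^2q^2(1-q)+\tfrac12T^3q^3(1-q)(3-4q)+O(T^4)$$
uniformly in $\mu$. Symmetrizing as in (12) gives $G(T)=\kappa T^3/2+O(T^4)$. Continuity of $G$ now proves (20).

**The lower bound.** Use the notation of Lemma 4.1. Stationarity gives $\hat w_\tau=\sum_i\alpha_iy_ix_i$ with $\alpha=\frac\tau n\sigma(-z(\hat w_\tau))$. Put $a=\rho\alpha$, $T=\rho\tau/n$ and $\epsilon=\operatorname{err}(\hat w_\tau)+\epsilon_n$.

Suppose that $\operatorname{df}(\tau)\ge dn$ and $\epsilon\le c_1d^2$ for a small constant $c_1$. Then (9) and Theorem 3.3(b) give $T\ge cd$. Since $a=\pi_T(z(\hat w_\tau)-a)$, Lemma 4.1 yields
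$$\|a-\pi_T(m)\|_n\le C\min\{1,T\}\,\epsilon .$$
The law of large numbers for $\langle f(m),m\rangle_n$ is uniform over 1-Lipschitz functions $f$ vanishing at zero. So, uniformly in $T$,
$$\langle\pi_T(m),m\rangle_n=G(T)+o(1)\big(1+\pi_T(0)\big).$$
For any fixed finitely supported $u$,
$$|\langle a,m\rangle_n|\le\frac\rho n\,\|\hat w_\tau\|_\Sigma\,\|\Sigma^{-1/2}u\|+\|a\|_n\|m-z(u)\|_n .$$
Here $\rho/n\to0$, $\|a\|_n\le\pi_T(0)+C$, and $\operatorname{err}(u)$ can be arbitrarily small. So the left side is $o(1)(1+\pi_T(0))$. Combining these estimates gives
$$G(T)\le C\min\{1,T\}\,\epsilon+o(1)\big(1+\pi_T(0)\big).$$
By (20), $\epsilon\ge c\min\{1,T\}^2\ge cd^2$, which is a contradiction for small $c_1$. Proposition 2.1 gives the stated bound.

**The equivalence.** Given Theorem 3.3 and the lower bound, it remains to show that each of the first two properties forces $\tau_n\to\infty$.

Fix $\tau_0$. For $\tau\le\tau_0$, the estimator lies in the ball of radius $\sqrt{2\tau_0}$. On this ball $\sup|\hat L-L|\to0$, by symmetrization and contraction. So on the event $\tau_n\le\tau_0$, either property gives $\operatorname{err}(\hat w_{\tau_n})=o(1)$.

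Compare the regularized objective at $\hat w_{\tau_n}$ and at $(1-s)\hat w_{\tau_n}$, for fixed $s\in(0,1)$. On the same event,
$$\frac{s\,b^2}{2\tau_0\lambda_1}-o(1)\le\frac{s\|\hat w_{\tau_n}\|^2}{2\tau_0}\le\hat L\big((1-s)\hat w_{\tau_n}\big)-\hat L(\hat w_{\tau_n})\le\frac{s^2b^2}8+o(1).$$
This fails for small $s$. Hence $\Pr(\tau_n\le\tau_0)\to0$. ∎
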